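\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,enumitem,fullpage}

\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}[corollary]{Definition}
\newtheorem{example}[corollary]{Example}
\newtheorem{lemma}[corollary]{Lemma}
\newtheorem{proposition}[corollary]{Proposition}
\newtheorem{theorem}[corollary]{Theorem}

\newcommand{\qed}{\rule{.07in}{.1in}}
\newenvironment{proof}{\vspace{1ex}\noindent\textbf{Proof}\hspace{0.5em}}{\hfill\qed\vspace{1ex}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\spn}[1]{\langle #1\rangle}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tw}{tw}
\setlist[enumerate]{label=\textit{\roman*)}}

\title{Treewidth and Recognition of Pseudocodeword-Free Binary Parity-Check Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

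\begin{document}

\maketitle

\begin{abstract}
A Tanner graph can be pseudocodeword-free in spite of its cycles, for instance when it is obtained from a tree by adding redundant checks. In this paper, we ask whether a tree is always responsible. Let $H$ be a binary parity-check matrix with $\rho$ redundant rows. If the fundamental polytope of $H$ is the convex hull of the code, we prove that the code has treewidth $O(\log(\rho+2))$. If every graph cover pseudocodeword of $H$ is a sum of codewords, the bound improves to $O(\sqrt{\log(\rho+2)})$. Both bounds are independent of the block length and are best possible up to a constant factor. We then show that each of the two properties can be decided in deterministic polynomial time from the matrix $H$.
\end{abstract}

\section{Introduction}

Linear programming decoding \cite{FWK} and iterative decoding work with a parity-check matrix of a code, and their failures can be studied through the pseudocodewords of that matrix \cite{KS,KLVW}. There are two natural ways for a matrix to be pseudocodeword-free. We call it \textit{exact} if its fundamental polytope is the convex hull of the code, so that linear programming decoding is maximum-likelihood decoding. Following Kositwattanarerk \cite{Ko}, we call it \textit{geometrically perfect} if every graph cover pseudocodeword is a sum of codewords. The second property implies the first, and a matrix with cycle-free Tanner graph has both.

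The \textit{codes} that admit such matrices are well understood. They are described by excluded minors in \cite{S,BG} and in \cite{FG}, and one can decide in polynomial time whether a code has an exact matrix \cite{GT,Ka}. Less is known about a given \textit{matrix}. The facet description of Barahona and Gr\"otschel \cite{BG} tells which rows are needed, but there may be exponentially many of them, and it does not give an efficient test of whether all are present. For general polyhedra, deciding integrality is coNP-complete \cite{PY}. Kositwattanarerk \cite{Ko} treats codes that have a cycle-free Tanner graph. Setting aside coordinates that are always zero, the criterion found there says that the geometrically perfect matrices of such a code are the cycle-free ones together with redundant rows.

In that criterion, a tree is assumed to exist and is then found inside the matrix. In this paper, we ask whether the absence of pseudocodewords \textit{forces} a tree to exist. Cycle-free Tanner graphs are too restrictive for this purpose (see \cite{ETV} and Example \ref{ex:k4}), so we allow the edges of the tree to carry state variables, as in \cite{Fo,Ka2}. The treewidth of a code is the least $\kappa$ for which there is such a realization with all local constraint codes of dimension at most $\kappa$. We show that treewidth is controlled by the number $\rho$ of redundant rows alone. It is $O(\log(\rho+2))$ for an exact binary matrix and $O(\sqrt{\log(\rho+2)})$ for a geometrically perfect one, and both orders are attained. In particular, the code of an exact matrix can be decoded optimally on a tree whose local constraint codes have size polynomial in $\rho+2$.

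This bound leads to a polynomial-time test for each of the two properties, valid for every binary matrix. If the treewidth is large, the matrix has too few rows to be exact. If it is small, the required rows can be listed quickly and compared with the matrix. To our knowledge, neither the bounds nor the tests were known before, even for cycle codes of general graphs. Our constants are large, and the algorithms are not meant to be practical.

The main step is a statement about graphs: treewidth linear in $m$ forces two disjoint cycles that are joined by $m$ disjoint H-shaped trees. The closest results we know give two cycles joined by $m$ disjoint paths \cite{BBR,GHOR}. That configuration does not suffice here, since the cycle code of a prism needs only polynomially many rows.

Section 2 collects definitions and the known results that we use. In Section 3 we introduce switch graphs and prove the treewidth bounds, which are stated as Theorem \ref{th:width}. The algorithms are given in Section 4 as Theorem \ref{th:alg}. The examples of Section 5 show that the bounds are sharp.

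\section{Preliminaries}

All codes are binary and linear, and logarithms are to base 2. We identify a binary vector with its support and write $J^c$ for the complement of a set $J$ of coordinates. The null space of $H\in\F^{r\times n}$ is denoted $C(H)$, and
\[\rho(H)=r-\rank H\]
is the number of \textit{redundant rows}. Graphs may have loops and parallel edges, and disjoint means vertex-disjoint. The treewidth of a graph $G$ is denoted $\tw(G)$. The \textit{cycle code} $C(G)$ is the null space of the vertex-edge incidence matrix of $G$ over $\F$. Its dual codewords are the edge cuts of $G$.

The \textit{fundamental cone} of $H$ is
\[K(H)=\Big\{\mathbf{x}\in\mathbb{R}_{\geq0}^n\:\Big|\:x_i\leq\sum_{l\in h\setminus\{i\}}x_l\textrm{ for every row }h\textrm{ of }H\textrm{ and every }i\in h\Big\}.\]
By \cite[Theorem 4.4]{KLVW}, the graph cover pseudocodewords of $H$ are the integer vectors of $K(H)$ that reduce modulo 2 to a codeword. We will use only this description.

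\begin{definition}
A matrix $H$ is \textit{exact} if $K(H)=\cone(C(H))$. It is \textit{geometrically perfect} if every pseudocodeword of $H$ is a sum, taken over $\mathbb{R}$, of codewords. The class of codes that have an exact parity-check matrix is denoted $\GG$.
\end{definition}

Exactness is equivalent to the equality of the fundamental polytope and $\conv(C(H))$. Indeed, the two polytopes generate the two cones, both polytopes are invariant under the reflections $\mathbf{x}\mapsto(|x_i-c_i|)_i$ for $\mathbf{c}\in C(H)$, and a polytope is the intersection of its tangent cones at its vertices. A geometrically perfect matrix is exact, because $K(H)$ is generated by its even integer vectors. Both properties survive the addition of redundant rows. We caution that \cite{Ka} uses the term geometrically perfect for the codes in $\GG$.

It will be convenient to view a code $C$ of dimension $k$ through the columns $g_1,\ldots,g_n\in V=\F^k$ of a generator matrix. For a set $J$ of coordinates, $\spn{J}$ is the span of the $g_i$ with $i\in J$. Codewords are the evaluations of linear functionals at the columns. Dual codewords, which we call \textit{checks}, are the sets of columns that sum to zero. A set $F$ is a \textit{flat} if $g_i\in\spn{F}$ implies $i\in F$. Equivalently, $F^c$ is a union of codewords.

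\begin{definition}
A code is \textit{simple} if its columns are distinct and nonzero. A check of a simple code $C$ is \textit{chordless} if it is a minimal nonempty check and a flat. The number of chordless checks is denoted $\chi(C)$.
\end{definition}

These are the chordless cocircuits of \cite{BG}. Puncturing a code deletes columns, while shortening at a set $X$ replaces the other columns by their images in $V/\spn{X}$. A \textit{minor} is a code obtained by these operations and a permutation of coordinates. We write $C[X]$ for the simple minor whose columns are the distinct nonzero images of $g_1,\ldots,g_n$ in $V/\spn{X}$. If $G'$ is a minor of a graph $G$, then $C(G')$ is a minor of $C(G)$.

\begin{definition}\label{def:sum}
Suppose that the columns of $C_1$ and $C_2$ span subspaces $V_1$ and $V_2$ of a common space, that $W=V_1\cap V_2$ has dimension at most 2, and that each nonzero vector of $W$ occurs as a marked column in both codes. Let $\widetilde{C}$ be the code given by the two lists of columns together. If the unmarked columns span $V_1+V_2$, the code obtained from $\widetilde{C}$ by puncturing the marked columns is a \textit{sum} of $C_1$ and $C_2$.
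\end{definition}

The direct sums, 2-sums and $\overline{3}$-sums of \cite{Ka} are sums in this sense, with $\dim W=0,1,2$. The next theorem combines results of Seymour \cite{S}, Barahona and Gr\"otschel \cite{BG}, and Gr\"otschel and Truemper \cite{GT}. An account for codes is in \cite[Section 6]{Ka}.

\begin{theorem}\label{th:decomp}
The class $\GG$ contains all cycle codes and is closed under minors, and membership in $\GG$ can be decided in polynomial time. Every code in $\GG$ is a cycle code, one of three exceptional codes with parameters $[7,4]$, $[9,5]$ and $[12,7]$, or a sum of two of its proper minors. A complete decomposition into cycle codes and exceptional codes, with a graph for each cycle code, can be computed in polynomial time.
\end{theorem}

\begin{theorem}\cite{AGZ,FG}\label{th:petersen}
A code has a geometrically perfect parity-check matrix if and only if it belongs to $\GG$ and does not have the cycle code of the Petersen graph as a minor. For $C(G)$, this holds if and only if $G$ has no Petersen minor.
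\end{theorem}

We turn to the treewidth of a code.

\begin{definition}
A \textit{tree decomposition} of a code $C$ assigns each coordinate to a node of a tree $T$. A \textit{branch} at a node $v$ is the set of coordinates assigned to one component of $T-v$. The \textit{bag} at $v$ is the subspace
\[B_v=\bigcap_F\spn{F^c}\subseteq V,\]
where $F$ runs over the branches at $v$. The \textit{treewidth} $\kappa(C)$ is the minimum of $\max_v\dim B_v$ over all tree decompositions.
\end{definition}

Taking annihilators gives $\dim B_v=\dim C-\sum_F\dim C_F$, where $C_F$ is the subcode supported on $F$. This is the dimension of the local constraint code at $v$ in the minimal realization of $C$ on $T$ \cite[Theorem 1]{Fo}, so our definition agrees with that of \cite{Ka2}. Puncturing can only shrink the bags and hence does not increase $\kappa$.

For a set $J$ of coordinates, put $W_J=\spn{J}\cap\spn{J^c}$. A \textit{branch decomposition} is a tree whose leaves are the coordinates and whose other nodes have degree 3. Each edge splits the coordinates into some $J$ and $J^c$, and the \textit{width} is the largest $\dim W_J$ that occurs. The least possible width is denoted $\beta(C)$, with $\beta(C)=0$ if $n\leq1$. We use the standard inequalities
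\begin{equation}\label{eq:widths}
\beta(C)\leq\kappa(C)\leq\max\{2\beta(C),1\}\qquad\textrm{and}\qquad\beta(C(G))\leq\tw(G)+1;
\end{equation}
see \cite{HW} and \cite{RS10}. Finally, we need two theorems on graphs. The first is the case of a path in a result of Leaf and Seymour.

\begin{theorem}\cite[(4.3)]{LS}\label{th:ls}
If $\tw(G)\geq\frac32w-1$, then $G$ has disjoint connected vertex sets $M_1,\ldots,M_w$, with an edge between $M_s$ and $M_{s+1}$ for each $s<w$, and vertices $x_s\in M_s$ with the following property. Any two disjoint subsets of $\{x_1,\ldots,x_w\}$ of the same size $t$ are joined by $t$ disjoint paths with no internal vertex in $M_1\cup\cdots\cup M_w$.
\end{theorem}

\begin{theorem}\cite{DH}\label{th:dh}
For every graph $G_0$ there is a constant $a$ such that each graph with no $G_0$ minor and with treewidth at least $ag$ has the $g\times g$ grid as a minor.
\end{theorem}

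\section{Treewidth of a Pseudocodeword-Free Code}

We begin with a lower bound on the number of redundant rows. That chordless checks are indispensable is known from \cite{BG}; see also \cite{BBM}. We need a version that counts only the redundant rows and that applies after shortening.

\begin{proposition}\label{prop:count}
Let $H$ be an exact parity-check matrix of $C$, and let $X$ be a set of coordinates. If $C[X]$ has length $n'$ and dimension $k'$, then
\[\rho(H)\geq\chi(C[X])-(n'-k').\]
\end{proposition}

\begin{proof}
We first observe that
\begin{equation}\label{eq:peel}
\textrm{if $F$ is not a flat, then some row of $H$ has exactly one coordinate outside $F$.}
\end{equation}
Otherwise the indicator vector of $F^c$ lies in $K(H)=\cone(C)$, and $F^c$ is a union of codewords. The coordinate $i$ supplied by \eqref{eq:peel} satisfies $g_i\in\spn{F}$.

It follows that the checks contained in a flat $F$ are spanned by the rows contained in $F$. To see this, start from a subset of $F$ that is a basis of $\spn{F}$, and use \eqref{eq:peel} to add one coordinate at a time until $F$ is reached. The $|F|-\dim\spn{F}$ rows that are used lie in $F$ and are independent.

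Let $\pi:V\to V/\spn{X}$ be the quotient map. Define a linear map $\varphi:C^\perp\to C[X]^\perp$ by letting $\varphi(h)$ be the set of columns $v$ of $C[X]$ such that $\pi(g_i)=v$ for an odd number of $i\in h$. We count the rows inside and outside $\ker\varphi$ separately.

Each set $F_v=\{i\mid\pi(g_i)\in\{0,v\}\}$ is a flat. A check contained in $F_v$ is mapped to a check of weight at most 1 of the simple code $C[X]$, and so it lies in $\ker\varphi$. Conversely, let $h\in\ker\varphi$. For each column $v$ of $C[X]$, the columns of $h$ with image $v$ are even in number, so their sum lies in $\spn{X}$. Together with a suitable subset of $X$ they form a check $h_v\subseteq F_v$, and $h+\sum_vh_v$ is a check contained in $F_0$. By the previous paragraph, $\ker\varphi$ is spanned by the rows that it contains. There are therefore at least
\[\dim\ker\varphi\geq\rank H-(n'-k')\]
such rows.

Now let $D$ be a chordless check of $C[X]$, viewed as a set of columns, and choose $d\in D$. Let $F$ consist of all $i$ with $\pi(g_i)\in(D\setminus\{d\})\cup\{0\}$. Since $X\subseteq F$ and $D\setminus\{d\}$ spans $d$, the set $F$ is not a flat. Take a row $h$ with $h\setminus F=\{i\}$. Then $\pi(g_i)$ is a column of $C[X]$ in the span of the flat $D$, so $\pi(g_i)=d$. Thus $\varphi(h)$ is a nonempty check contained in $D$, and $\varphi(h)=D$. This gives $\chi(C[X])$ rows outside $\ker\varphi$, and the result follows.
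\end{proof}

Next we record how sums behave. Part \textit{ii)} of the following lemma is implicit in \cite{FG}, and Lemma \ref{lem:density} goes back to Walton and Welsh \cite{WW}. We include the short proofs.

\begin{lemma}\label{lem:sum}
Let $C$ be a sum of $C_1$ and $C_2$. Then
\begin{enumerate}
\item $\kappa(C)\leq\max\{\kappa(C_1),\kappa(C_2)\}$, and
\item if $C_1$ and $C_2$ have geometrically perfect parity-check matrices, so does $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both conclusions are preserved by puncturing, the second by Theorem \ref{th:petersen}. It is thus enough to prove them for the code $\widetilde{C}$ of Definition \ref{def:sum}. Let $E_j$ be the set of coordinates of $C_j$.

For \textit{i)}, take an optimal tree decomposition $T_j$ of $C_j$. It has a node $t_j$ whose bag contains $W$. If $W=0$, any node will do. If $\dim W=1$, take the node of the marked column. If $\dim W=2$, take the median of the nodes of the three marked columns, so that every branch omits two of them. Join $t_1$ to $t_2$ by an edge. We claim that no bag changes.

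By symmetry, consider a node $v$ of $T_1$. One branch at $v$ now has the form $F'\cup E_2$, where $F'$ is the old branch toward $t_1$, or is empty if $v=t_1$. Its complement spans $\spn{E_1\setminus F'}\subseteq V_1$. Any other branch $F$ at $v$ is contained in a branch of $T_1$ at $t_1$, so $W\subseteq\spn{E_1\setminus F}$ and
\[(\spn{E_1\setminus F}+V_2)\cap V_1=\spn{E_1\setminus F}+W=\spn{E_1\setminus F}.\]
Intersecting over the branches proves the claim.

For \textit{ii)}, represent each code by the matrix of all its checks, and let $\mathbf{p}$ be a pseudocodeword for $\widetilde{C}$. The checks of weight 2 force $\mathbf{p}$ to agree on the two copies of each marked column. The restriction of $\mathbf{p}$ to $E_j$ is a pseudocodeword for $C_j$, and so it is a sum of codewords of $C_j$. The nonzero patterns of a codeword on the marked columns are $1$ if $\dim W=1$, and $110$, $101$, $011$ if $\dim W=2$. These are independent over $\mathbb{R}$, so each occurs equally often in the two sums. Pair the summands that have the same nonzero pattern, and extend the remaining summands by zero. This writes $\mathbf{p}$ as a sum of codewords of $\widetilde{C}$.
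\end{proof}

\begin{lemma}\label{lem:density}
A code in $\GG$ of dimension $k$ has at most $f(k)=\max\{k,3k-3\}$ distinct nonzero columns.
\end{lemma}

\begin{proof}
We use Theorem \ref{th:decomp} and induction on the length. The exceptional codes satisfy the bound. For a cycle code, we may puncture zero and repeated columns and take the graph to be connected. If it has one vertex, then $n=k$. Otherwise every degree is at least 3, so there are at most $2n/3$ vertices and $k\geq n/3+1$. For a sum of codes of dimensions $k_1$ and $k_2$ with $d=\dim W$, the two lists share $2^d-1=f(d)$ nonzero columns. Since $f$ is convex, the number of distinct nonzero columns is at most
\[f(k_1)+f(k_2)-f(d)\leq f(k_1+k_2-d)=f(k).\]
\end{proof}

We now define the graphs that force many redundant rows. They are required to be cubic so that their cycle codes meet the bound of Lemma \ref{lem:density}.

\begin{definition}
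Let $m\geq2$. An \textit{$m$-switch graph} is a cubic graph built from two disjoint cycles of length $2m$ and $m$ further disjoint edges, called \textit{switches}, by joining the $2m$ ends of the switches to each of the two cycles by a perfect matching.
\end{definition}

\begin{proposition}\label{prop:switch}
Let $H$ be exact. If $C(H)$ has the cycle code of an $m$-switch graph as a minor, then $\rho(H)>2^m$.
\end{proposition}

\begin{proof}
Let $L$ be the $m$-switch graph. It has $6m$ vertices and $9m$ edges, so $C(L)$ has dimension $3m+1$. Every nonempty cut of $L$ has at least three edges. Indeed, a cut that splits one of the two cycles contains two edges of that cycle and at least one more edge, since $L$ stays connected without the edges of the cycle. Any other cut either separates the two cycles and has at least $2m$ edges, or has a side consisting of ends of switches and has at least three edges. Hence $C(L)$ is simple.

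Assign each switch to one of the two cycles. This divides the vertices into two sets, each inducing a cycle with ears attached. Both induced graphs are connected, so the cut between them is a minimal check. Both are unions of cycles, so the cut is a flat. We obtain $2^m$ chordless checks of weight $2m$. The $6m$ vertices give checks of weight 3, and these are chordless in any simple code. Thus $\chi(C(L))\geq2^m+6m$.

Write $C=C(H)$. There is a set $X$ such that the columns of $C(L)$ can be identified with a set $Y$ of columns of $C[X]$. If some column of $C[X]$ lies outside the span of $Y$, add a coordinate representing it to $X$. This does not change the linear relations in $Y$. We may therefore assume that $C[X]$ has dimension $3m+1$. By Lemma \ref{lem:density} it has at most $9m$ columns, and so $C[X]=C(L)$. Proposition \ref{prop:count} now gives
\[\rho(H)\geq2^m+6m-(6m-1)>2^m.\]
\end{proof}

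The next proposition is the heart of the argument. It is essential for Section 4 that the bound is linear in $m$.

\begin{proposition}\label{prop:graph}
Let $m\geq2$. Every graph of treewidth at least $1600m$ contains a subdivision of an $m$-switch graph.
\end{proposition}

\begin{proof}
Put $q=42m$ and $w=25q+27$. Then $\frac32w-1\leq1600m$, and we take $M_s$ and $x_s$ from Theorem \ref{th:ls}.

We first find three disjoint cycles, using the Erd\H{o}s--Szekeres theorem much as in \cite{BBR,RT}. Join the 26 vertices $x_1,x_{q+1},\ldots,x_{25q+1}$ to the 26 vertices $x_{25q+2},\ldots,x_w$ by disjoint paths as in Theorem \ref{th:ls}. Among these are six paths $R_1,\ldots,R_6$, with $R_t$ running from $x_{a_t}$ to $x_{b_t}$, such that $a_1<\cdots<a_6\leq25q+1$ and $b_1,\ldots,b_6$ is monotone. For $i=1,2,3$, join $x_{a_{2i-1}}$ to $x_{a_{2i}}$ by a path through the sets $M_{a_{2i-1}},\ldots,M_{a_{2i}}$ in order, and join $x_{b_{2i-1}}$ to $x_{b_{2i}}$ in the same way. With $R_{2i-1}$ and $R_{2i}$, these paths form a cycle $Z_i$. The three cycles are disjoint, and there are disjoint sets $I_1,I_2,I_3$ of $q$ indices each such that $Z_i$ meets $M_s$ for all $s\in I_i$.

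Choose a vertex $y_s$ of $Z_3$ in $M_s$ for each $s\in I_3$. Join $\{x_s\mid s\in I_3\}$ to $\{x_s\mid s\in I_1\}$ as in Theorem \ref{th:ls}, and extend the paths at both ends inside the sets $M_s$. This gives $q$ disjoint paths $P_s$, $s\in I_3$, where $P_s$ starts at $y_s$ and ends on $Z_1$. Likewise there are $q$ disjoint paths $Q_s$, where $Q_s$ starts at $y_s$ and ends on $Z_2$. Let $\Gamma$ be the union of the three cycles and the two families of paths. Its maximum degree is at most 6.

For $\{i,j,l\}=\{1,2,3\}$, let $\Gamma_i$ be the component containing $Z_i$ after the vertices of $Z_j$ and $Z_l$ are deleted from $\Gamma$. An \textit{$i$-wire} is a path of $\Gamma$ between $Z_j$ and $Z_l$ whose interior is nonempty and lies in $\Gamma_i$. We claim that there are $7m$ disjoint $i$-wires for some $i$.

Suppose not. For each $i$, apply Menger's theorem to $\Gamma_i$ together with its edges to $Z_j$ and $Z_l$. Altogether we obtain a set $U$ of fewer than $21m=q/2$ vertices that meets every wire of every kind. A vertex belongs to at most two of the $q$ connected graphs $P_s\cup Q_s$, so one of them avoids $U$. Inside it, take a minimal tree that meets all three cycles. This tree has at least three vertices, and each leaf is the only vertex of the tree on one of the cycles. Choose two leaves, lying on $Z_j$ and $Z_l$, say. The rest of the tree is connected, avoids $Z_j$ and $Z_l$, and meets $Z_i$, so it lies in $\Gamma_i$. The path between the two leaves is then an $i$-wire that avoids $U$. This contradiction proves the claim.

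Fix $7m$ disjoint $i$-wires. Their interiors are disjoint paths in $\Gamma_i$, which we extend to a rooted spanning tree of $\Gamma_i$. Choose a deepest vertex $v$ whose subtree contains two whole interiors. The subtree of each of the at most six children of $v$ contains at most one whole interior, and at most one interior passes through $v$. Hence the subtree of $v$ meets at most seven interiors. Remove this subtree, discard the wires that meet it, and repeat with the remaining tree and wires. This can be done $m$ times. We obtain $m$ disjoint trees in $\Gamma_i$, each containing the interiors of two wires.

In each tree, join the two interiors by a shortest path. These $m$ paths, the $2m$ wires, and the cycles $Z_j$ and $Z_l$ form a subdivision of an $m$-switch graph.
\end{proof}

In a grid, the number of switches can be proportional to the area.

\begin{lemma}\label{lem:grid}
For $t\geq2$, the $(6t+1)\times(6t+1)$ grid contains a subdivision of a $t^2$-switch graph.
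\end{lemma}

\begin{proof}
Draw the grid on $\{0,\ldots,6t\}^2$ and consider the two interlocking combs
\begin{align*}
A&=\big([0,1]\times[0,6t]\big)\cup\bigcup_{j=0}^{t-1}\big([0,2t+2]\times[6j,6j+1]\big),\\
B&=\big([2t+4,2t+5]\times[0,6t]\big)\cup\bigcup_{j=0}^{t-1}\big([3,2t+5]\times[6j+3,6j+4]\big).
\end{align*}
Their boundaries are disjoint cycles of the grid. For $0\leq j<t$ and $3\leq x\leq2t+2$, the vertex $(x,6j+2)$ lies outside both combs. Its lower neighbor is on the boundary of $A$, and its upper neighbor is on the boundary of $B$. Pair these $2t^2$ vertices by horizontal edges to obtain the switches.
\end{proof}

We are ready for our first main result.

\begin{theorem}\label{th:width}
Let $H$ be a binary parity-check matrix with $\rho$ redundant rows.
\begin{enumerate}
\item If $H$ is exact, then $\kappa(C(H))\leq6400\log(\rho+2)$.
\item If $H$ is geometrically perfect, then $\kappa(C(H))\leq c\sqrt{\log(\rho+2)}$, where $c$ is an absolute constant.
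\end{enumerate}
\end{theorem}

\begin{proof}
In both cases $H$ is exact, and $C=C(H)$ belongs to $\GG$. The exceptional codes have treewidth at most 7. By Theorem \ref{th:decomp}, Lemma \ref{lem:sum} and \eqref{eq:widths}, either $\kappa(C)\leq7$ and we are done, or $C$ has a minor $C(G)$ with
\[\kappa(C)\leq\kappa(C(G))\leq2\tw(G)+2.\]

Let $m=\max\{2,\lceil\log(\rho+2)\rceil\}$. Since $2^m\geq\rho$, Proposition \ref{prop:switch} shows that no $m$-switch graph is a minor of $G$. Then $\tw(G)<1600m$ by Proposition \ref{prop:graph}, and $\kappa(C)\leq3200m\leq6400\log(\rho+2)$.

Suppose now that $H$ is geometrically perfect, so that $G$ has no Petersen minor by Theorem \ref{th:petersen}. Let $t=\max\{2,\lceil\sqrt{\log(\rho+2)}\,\rceil\}$. As before, no $t^2$-switch graph is a minor of $G$. Lemma \ref{lem:grid} and Theorem \ref{th:dh} give $\tw(G)<a(6t+1)$, where $a$ is the constant for the Petersen graph. This proves \textit{ii)}.
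\end{proof}

\section{Recognition of a Pseudocodeword-Free Matrix}

To test a matrix, we compare it with a standard one. Let $C\in\GG$, and regard $C[\emptyset]$ as a code on one chosen coordinate for each distinct nonzero column. Let $H_C$ be the matrix with the following rows: a check of weight 1 for each zero column, a check of weight 2 tying each remaining unchosen coordinate to the chosen one with the same column, and all chordless checks of $C[\emptyset]$. The exactness of $H_C$ is essentially due to \cite{BG}.

\begin{lemma}\label{lem:standard}
If $C\in\GG$, then $H_C$ is an exact parity-check matrix of $C$ with the least possible number of rows.
\end{lemma}

\begin{proof}
Let $h$ be a nonempty check of $C[\emptyset]$ that is not chordless. If $h$ is not minimal, it is the disjoint union of two smaller checks. Otherwise some column $g_l$ with $l\notin h$ is the sum of the columns in a set $A\subseteq h$, and hence also of those in $h\setminus A$. Both sets have at least two elements because $C[\emptyset]$ is simple. So $A\cup\{l\}$ and $(h\setminus A)\cup\{l\}$ are smaller checks. In either case $h$ is the sum of the two smaller checks, and its cone inequalities follow from theirs and from nonnegativity. By induction, the chordless checks form an exact parity-check matrix of $C[\emptyset]$. The other rows impose the conditions $x_i=0$ and $x_i=x_j$, so $H_C$ is an exact parity-check matrix of $C$.

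If $C$ has length $n$ and $C[\emptyset]$ has length $n'$, then $H_C$ has $n-n'+\chi(C[\emptyset])$ rows. This is the least number allowed by Proposition \ref{prop:count} with $X=\emptyset$.
\end{proof}

We must list the chordless checks on a branch decomposition of width $w$, spending time $2^{O(w)}n^{O(1)}$ on each. The obvious dynamic program records subspaces of $W_J$, of which there can be $2^{\Theta(w^2)}$, and this is too many. We avoid it with two devices. One is the exterior algebra method for representative families \cite{Lo,FLPS}. The other is the following extension of Jaeger's 8-flow theorem, due to Abdi, Cornu\'ejols, Huynh and Lee.

\begin{theorem}\cite[Theorem 32]{ACHL}\label{th:three}
If a code in $\GG$ has no zero column, then it has three codewords whose union is the set of all coordinates.
\end{theorem}

Shortening at a flat leaves no zero column. Hence, for a code in $\GG$, a set is a flat if and only if its complement is the union of three codewords.

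\begin{proposition}\label{prop:list}
Given a simple code in $\GG$ of length $n$ and a branch decomposition of width at most $w$, one can list the chordless checks without repetition, using time $2^{O(w)}n^{O(1)}$ before each output and before halting.
\end{proposition}

\begin{proof}
It suffices to answer the following question in the stated time: given disjoint sets $Y$ and $N$ and a coordinate $e\in Y$, is there a chordless check that contains $Y$ and avoids $N$? We can then try each coordinate as the first element $e$ of a check and decide the later coordinates one at a time, pursuing only those choices that lead to a chordless check.

Call $(h,c_1,c_2,c_3)$ a \textit{solution} if $h$ is a check, $c_1,c_2,c_3$ are codewords, and
\begin{enumerate}
\item $h$ is the complement of $c_1\cup c_2\cup c_3$, contains $Y$, and avoids $N$, and
\item the columns in $h\setminus\{e\}$ are linearly independent.
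\end{enumerate}
For a check containing $e$, condition \textit{ii)} says that it is minimal. By Theorem \ref{th:three}, the answer to our question is yes if and only if a solution exists.

A \textit{partial solution} on a set $J$ is a quadruple $x=(h,c_1,c_2,c_3)$ of subsets of $J$ that satisfies \textit{i)} at the coordinates of $J$ and satisfies \textit{ii)}, such that $\sum_{i\in h}g_i\in W_J$ and each $c_j$ is given by a linear functional on $\spn{J}$. The restriction of a solution to $J$ is a partial solution. The \textit{state} of $x$ consists of the vector $\sum_{i\in h}g_i$ and the restrictions of the three functionals to $W_J$. Let $\alpha(x)$ be the wedge product of a basis of $\spn{h\setminus\{e\}}\cap W_J$, the empty product being 1. It is a nonzero element of the exterior algebra of $W_J$. If $\dim W_J\leq w$, there are at most $2^{4w}$ states, and this algebra has dimension at most $2^w$.

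Partial solutions $x$ on $J$ and $y$ on $J^c$ combine to a solution if and only if
\begin{equation}\label{eq:glue}
x\textrm{ and }y\textrm{ have the same state}\qquad\textrm{and}\qquad\alpha(x)\wedge\alpha(y)\neq0.
\end{equation}
Indeed, the two parts of $h$ form a check exactly when their sums agree. Functionals on $\spn{J}$ and $\spn{J^c}$ have a common extension exactly when they agree on $W_J$. Lastly, the two independent sets have independent union exactly when their spans meet in zero. These spans can meet only inside $W_J$, so this is the condition on the wedge product.

Say that a family of partial solutions on $J$ is \textit{representative} if every solution can be changed, on $J$ only, into a solution whose restriction to $J$ is in the family. Such a family can be pruned. For each state, use Gaussian elimination to keep members whose vectors $\alpha(x)$ form a basis for the span of all the vectors $\alpha(x)$ in the family with that state. Since $\alpha(x)\wedge\alpha(y)$ is linear in $\alpha(x)$, the pruned family is still representative by \eqref{eq:glue}. If $\dim W_J\leq w$, it has at most $2^{5w}$ members.

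Root the branch decomposition by subdividing an edge. Working upward, we compute a pruned representative family for the set $J$ of leaves below each node. At a leaf, start with all partial solutions. At a node whose children have the sets $J_1$ and $J_2$, form the at most $2^{10w}$ combinations of a member for $J_1$ with a member for $J_2$, and keep those that are partial solutions on $J_1\cup J_2$. They form a representative family, since a solution can be changed first on $J_1$ and then on $J_2$. Prune this family and continue. Each node takes time $2^{O(w)}n^{O(1)}$. At the root, partial solutions are solutions, so a solution exists if and only if the final family is nonempty.
\end{proof}

The decomposition itself is supplied by an algorithm of Oum and Seymour.

\begin{theorem}(\cite{OS}; see \cite[Corollary 6.4]{KO})\label{th:os}
Given a code $C$ of length $n\geq2$ and a positive integer $w$, one can in time $8^wn^{O(1)}$ either find a branch decomposition of width at most $3w+1$ or conclude that $\beta(C)>w$.
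\end{theorem}

\begin{theorem}\label{th:alg}
There are deterministic algorithms that
\begin{enumerate}
\item decide whether a matrix $H\in\F^{r\times n}$ is exact, in time polynomial in $r$ and $n$,
\item decide whether a matrix $H\in\F^{r\times n}$ is geometrically perfect, in time polynomial in $r$ and $n$, and
\item given a generator matrix of a code $C\in\GG$, find an exact parity-check matrix of $C$ with the fewest rows, in time polynomial in the length of $C$ and the size of the output.
\end{enumerate}
\end{theorem}

\begin{proof}
If $C[\emptyset]$ has length less than 2, it has no chordless checks, and the steps below that list them are skipped.

For \textit{i)}, let $C=C(H)$, and reject if $C\notin\GG$. Apply Theorem \ref{th:os} to $C[\emptyset]$ with $w=\lceil6400\log(r+2)\rceil$. If $H$ is exact, then
\[\beta(C[\emptyset])\leq\kappa(C[\emptyset])\leq\kappa(C)\leq w\]
by Theorem \ref{th:width}, so we may reject if no decomposition is returned. Otherwise, list the rows of $H_C$ using Proposition \ref{prop:list}. If more than $r$ rows appear, stop and reject, which is correct by Lemma \ref{lem:standard}. As $2^{O(w)}=(r+2)^{O(1)}$, all of this takes polynomial time. If we have not rejected, we know $H_C$, and
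\[K(H_C)=\cone(C)\subseteq K(H).\]
Thus $H$ is exact if and only if each of the at most $rn$ row inequalities of $K(H_C)$ is valid on $K(H)$. Each of them is tested by one linear program.

For \textit{ii)}, note that all exact matrices of $C$ have the same pseudocodewords. So $H$ is geometrically perfect if and only if it is exact and $C$ has some geometrically perfect matrix. After running \textit{i)}, compute the complete decomposition of Theorem \ref{th:decomp}. Its pieces are minors of $C$. By Theorem \ref{th:petersen} and Lemma \ref{lem:sum}, the code $C$ has a geometrically perfect matrix if and only if every piece has one. The exceptional codes do, since they are shorter than the cycle code of the Petersen graph. For each piece $C(G)$, we test whether $G$ has a Petersen minor, which takes polynomial time \cite{RS13}.

For \textit{iii)}, apply Theorem \ref{th:os} to $C[\emptyset]$ with $w=1,2,\ldots$ until it returns a decomposition, and then list the rows of $H_C$. If $H_C$ has $r_0$ rows, Theorem \ref{th:width} applied to $H_C$ shows that the last value of $w$ is $O(\log(r_0+2))$. The total time is therefore polynomial in $n$ and $r_0$.
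\end{proof}

\section{Examples}

The first example explains why state variables are allowed in Theorem \ref{th:width}. The second shows that its bounds are sharp, and the last two mark its limits.

\begin{example}\label{ex:k4}
The incidence matrix of the complete graph $K_4$ is
\[H=\left(
\begin{array}{cccccc}
1&1&1&0&0&0\\
1&0&0&1&1&0\\
0&1&0&1&0&1\\
0&0&1&0&1&1
\end{array}\right).\]
Its rows are the four chordless checks of the simple $[6,3]$ code $C(K_4)$. So $H$ is geometrically perfect by Lemma \ref{lem:standard} and Theorem \ref{th:petersen}, and every exact matrix of this code has a redundant row. If the code had a cycle-free Tanner graph, deleting dependent rows would give a cycle-free, and hence exact, matrix with no redundant row. Therefore it has none.
\end{example}

\begin{example}\label{ex:sharp}
For a 2-connected graph $G$, the number $\beta(C(G))+1$ is the branchwidth of $G$ \cite{HM}. This is $\lceil2v/3\rceil$ for $K_v$ with $v\geq3$, and it is $g$ for the $g\times g$ grid with $g\geq2$ \cite{RS10}.

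Let the rows of $H$ be all cuts of $K_v$. Then $H$ is exact, it has $2^{v-1}$ rows, and
\[\kappa(C(H))\geq\tfrac23v-1\geq\tfrac23\log(\rho(H)+2)-1.\]
Let the rows of $H'$ be all cuts of the $g\times g$ grid. The grid is planar, so $H'$ is geometrically perfect by Theorem \ref{th:petersen}. It has $2^{g^2-1}$ rows, and
\[\kappa(C(H'))\geq g-1\geq\sqrt{\log(\rho(H')+2)}-1.\]
Letting $v$ and $g$ grow shows that both parts of Theorem \ref{th:width} are best possible up to a constant factor.
\end{example}

\begin{example}
Small treewidth does not guarantee a small exact matrix. Let $L$ be the $m$-switch graph in which the ends of each switch are attached consecutively, and in the same order on both cycles. It is a subgraph of the product of a cycle with a path on three vertices, so it is planar and $\tw(L)\leq6$. Hence $C(L)$ has a geometrically perfect matrix, and $\kappa(C(L))\leq14$. Nevertheless, by Proposition \ref{prop:switch}, every exact matrix of this code of length $9m$ has more than $2^m$ redundant rows.
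\end{example}

\begin{example}
Property \eqref{eq:peel} says that every stopping set is a union of codewords, so that iterative decoding is optimal on the erasure channel. This property cannot replace exactness in Theorem \ref{th:width}. Let the coordinates be the edges of $K_v$, and let the rows of $H$ be the $\binom{v}{3}$ triangles. If no triangle has exactly one edge outside $F$, then $F$ is a union of disjoint cliques and is a flat. So \eqref{eq:peel} holds. However, $C(H)=C(K_v)^\perp$, and $\beta$ is unchanged by duality. Example \ref{ex:sharp} then gives $\kappa(C(H))\geq\frac23v-1$, although $\log(\rho(H)+2)=O(\log v)$.
\end{example}

\end{document}
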